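# Denoising score matching has a critical dimension: sharp generalization rates over norm balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a score-based generative model generalizes when its score minimizes the denoising score matching objective over a $C^k$ ball on the $d$-dimensional torus. For the $C^2$ ball, Mimikos-Stamatopoulos, Zhang and Katsoulakis proved a Wasserstein-1 bound whose finite sample term is of order $N^{-1/(2d)}$. We find the exact worst-case rate over targets whose scores lie in the ball. For $3\le d\le 9$ it is the minimax rate $N^{-4/(d+6)}$, attained without early stopping. For $d\ge 11$ it is $N^{-5/(2d)}$, which is polynomially slower than minimax, and no early stopping time improves it, even one chosen with knowledge of the target. The score error and the total variation error have the same transition, in dimensions $6$ and $18$. The loss is a bias: at small noise levels the minimizer spends its derivative budget on sampling noise and erases part of the true score.

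## 1 Introduction

Score-based generative models (SGMs) [2] are trained by denoising score matching (DSM) [3] on a finite sample. The unconstrained DSM minimizer reproduces the training set, so generalization requires some regularization. The uncertainty quantification analysis of [1] uses two kinds: an early stopping time $\epsilon$ and a bound $A$ on the $C^2$ norm of the learned score. Its Wasserstein uncertainty propagation (WUP) theorem then gives a Wasserstein-1 ($\mathbf d_1$) bound with a finite sample term of order $N^{-1/(2d)}$ [1, Theorem 6.1 and Lemma 6.3]. That paper points to trade-offs among $\epsilon$, $A$ and the training loss, and suggests that more regularity may ease the curse of dimensionality.

We ask how far this bound can be improved by any analysis. To answer, we compute the error of the model itself: the SGM whose score minimizes DSM over the norm ball. For the $C^2$ ball and $d\ge3$, the worst-case expected errors over well-specified targets are as follows.

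| Error | Critical dimension | Rate below it (minimax) | Rate above it |
|---|---|---|---|
| Explicit score matching (ESM) loss | $6$ | $N^{-6/(d+6)}$ | $N^{-3/d}$ |
| $\mathbf d_1$ distance | $10$ | $N^{-4/(d+6)}$ | $N^{-5/(2d)}$ |
| Total variation (TV) distance | $18$ | $N^{-3/(d+6)}$ | $N^{-9/(4d)}$ |

Every rate is sharp up to constants. In a critical dimension our bounds differ by a factor $\log N$.

### Contributions

- **A lower bound for the generated distribution.** For $d>2k+6$ we construct a smooth target, with scores strictly inside the $C^k$ ball, on which the DSM minimizer has $\mathbf d_1$ error at least $cN^{-(k+3)/(2d)}$ for every choice of early stopping (Theorem 3.3). The minimax rate is $N^{-(k+2)/(d+2k+2)}$.
- **Matching upper bounds** for the ESM loss, $\mathbf d_1$ and TV (Theorem 3.1). The $\mathbf d_1$ bound extends to arbitrary targets, with no density assumption (Theorem 3.4).
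- **A separation between score estimation and sampling.** For $2k+2<d<2k+6$ the learned score is polynomially suboptimal, while the distribution it generates is minimax optimal in both $\mathbf d_1$ and TV.

### Related work

Minimax Wasserstein rates for smooth densities are due to Niles-Weed and Berthet [4]. SGMs attain or nearly attain them with networks whose size is tuned to $N$ [5, 6] and with kernel-based scores [7]. Bonis, Pham Ngoc and Tran [8] study score estimators with constrained derivatives. They obtain optimal $\mathbf d_1$ rates up to logarithms, using different estimators at small and large times. These are upper bounds for designed estimators.

Known negative results concern memorization by the empirical score [9, 10], or overfitting in the lazy high-dimensional regime [11]. Memorization cannot occur in our setting, because the generated density is bounded uniformly in $N$. We know of no earlier proof that DSM over a fixed, well-specified smoothness class generates a suboptimal distribution.

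Birgé and Massart [12] showed that minimum contrast estimators can be suboptimal over large classes. Chatterjee [13] and Kur, Gao, Guntuboyina and Sen [14] proved such results for least squares over convex sets. From these works we take the idea of placing the truth where the class has little room to fit noise. A lower bound on the training criterion's population risk does not settle our question, since the sampler averages errors over noise levels and the critical dimensions differ.

Our upper bounds use the duality argument of [1]. The principle that score errors at small times cost little in $\mathbf d_1$ also appears in [5, 6].

## 2 Background and notation

Let $\Omega=\mathbb R^d/\mathbb Z^d$, and let $P_t=e^{t\Delta}$ be the heat semigroup, with kernel $\Gamma_t$. Given a target $\pi$ and the empirical measure $\pi^N$ of $N$ independent samples $z_1,\dots,z_N$, put
$$p_t=P_t\pi,\qquad \hat p_t=P_t\pi^N,\qquad \xi_t=\hat p_t-p_t,\qquad s_t^*=\nabla\log p_t .$$
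Throughout, $k\ge1$ is an integer, $A>0$, and
$$d\ge\max\{3,\,2k-1\},\qquad T\ge\log N .$$
For $k\le 2$ this covers every $d\ge3$. The constants $c,C$, and those implicit in $\asymp$, depend only on $(d,k,A)$. We assume $N\ge N_0(d,k,A)$.

Let $\mathcal F$ be the set of $f:\Omega\to\mathbb R$ whose weak derivatives satisfy $\|\partial^\alpha f\|_\infty\le A$ for all $|\alpha|\le k$. The score class is the closed $C^k$ ball $\mathcal B=\mathcal B_k(A)=\mathcal F^d$. It is convex, and compact in the uniform norm. As in [1], the DSM objective with early stopping time $\epsilon$ is
$$\int_\epsilon^T\!\!\int_\Omega|s_t-\nabla\log\hat p_t|^2\,\hat p_t\,dx\,dt. \tag{2.1}$$
Its minimizer over families $s_t\in\mathcal B$ is
$$\hat s_t=\text{the projection of }\nabla\log\hat p_t\text{ onto }\mathcal B\text{ in }L^2(\hat p_t).$$
This projection is unique, and hence continuous in $(t,z_1,\dots,z_N)$ by compactness. It is defined for all $t>0$ and does not depend on $\epsilon$.

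We index the sampler by the noise level. Its law solves
$$-\partial_tm_t=\Delta m_t-2\operatorname{div}(m_t\hat s_t),\qquad m_T=1, \tag{2.2}$$
and its output is $m_\epsilon$, where $\epsilon\in[0,T]$. The density $p_t$ satisfies the same differential equation with $s_t^*$ in place of $\hat s_t$. The score error and the ESM loss are
$$e_t=\hat s_t-s^*_t,\qquad \mathcal J=\int_0^T\|e_t\|_{L^2(p_t)}^2\,dt .$$

The *well-specified* targets are
$$\mathcal M=\mathcal M_k(A)=\{\pi:\ s_t^*\in\mathcal B_k(A)\text{ for all }t>0\}.$$
They satisfy $c\le p_t\le C$ and $|\nabla p_t|\le C$. Every density with $\|\pi-1\|_{C^{k+1}}\le c$ belongs to $\mathcal M$, because $P_t$ does not increase this norm.

For $g$ with Fourier coefficients $g(n)$, write $\|g\|_{\dot H^a}^2=\sum_{n\ne0}|n|^{2a}|g(n)|^2$. We use the standard bounds
$$\|\partial^\alpha P_tg\|_\infty\le Ct^{-|\alpha|/2}\|g\|_\infty,\qquad \|P_tg\|_\infty\le Ce^{-t}\|g\|_\infty\ \text{ if }\textstyle\int g=0,\qquad \|p_T-1\|_\infty\le C/N .$$
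Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is even, supported in the unit ball and equal to $1$ near $0$. Let $\Pi_r$ be the Fourier multiplier $\varphi(rn)$. Its kernel has vanishing moments, so Taylor's formula gives
$$\|g-\Pi_rg\|_\infty\le Cr^j\|g\|_{W^{j,\infty}},\qquad 0\le j\le k. \tag{2.3}$$

**Remark 2.1 (Choice of norm).** Only space derivatives of the score enter the proofs in [1], and only those are constrained here.

## 3 Sharp generalization rates for the DSM minimizer

Two lengths govern the problem, the optimal bandwidth $h$ and the sample spacing $\ell$:
$$h=N^{-1/(d+2k+2)},\qquad \ell=N^{-1/d}.$$

### 3.1 Exact rates and critical dimensions

**Theorem 3.1 (Exact rates).** *Without early stopping,*
$$\sup_{\pi\in\mathcal M}\mathbf E\,\mathcal J\asymp h^{2k+2}+\ell^{\,k+1}, \tag{3.1}$$
$$\sup_{\pi\in\mathcal M}\mathbf E\,\mathbf d_1(\pi,m_0)\asymp h^{k+2}+\ell^{\,(k+3)/2}, \tag{3.2}$$
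$$\sup_{\pi\in\mathcal M}\mathbf E\,\|\pi-m_0\|_{1}\asymp h^{k+1}+\ell^{\,(k+1)^2/(2k)}. \tag{3.3}$$
*The exception in each line is the dimension in which its two terms are equal. There the upper bound has an additional factor $\log N$.*

The second term dominates when $d>2k+2$, when $d>2k+6$, and when $(k-1)d>2(k+1)^2$, respectively. In particular, the Lipschitz ball ($k=1$) is optimal in TV in every dimension $d\ge 3$. The first terms are the minimax rates, as the next statement records.

**Proposition 3.2 (Minimax benchmark).** *Every estimator of $\pi$ has worst-case risk over $\mathcal M$ at least $ch^{k+2}$ in $\mathbf d_1$ and at least $ch^{k+1}$ in TV. Every score estimator with values in a $C^k$ ball has worst-case ESM loss at least $ch^{2k+2}$. All three rates are attained by minimizing DSM over $\Pi_h\mathcal B$ for $t<h^2$ and over $\mathcal B$ for $t\ge h^2$.*

### 3.2 Early stopping does not restore optimality

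**Theorem 3.3 (Lower bound with oracle early stopping).** *Let $d>2k+6$. There is $\eta=\eta(d,k,A)>0$ such that, for every $N\ge N_0$, some smooth density $\pi\in\mathcal M_k((1-\eta)A)$ satisfies*
$$\mathbf E\inf_{0\le\epsilon\le T}\mathbf d_1(\pi,m_\epsilon)\ge cN^{-\frac{k+3}{2d}},\qquad \mathbf E\inf_{0\le\epsilon\le T}\|\pi-m_\epsilon\|_1\ge cN^{-\frac{(k+1)^2}{2kd}} .$$
*For $k=1$ the target does not depend on $N$.*

The infimum is inside the expectation, so $\epsilon$ may depend on both the sample and the target. When $d\gg k$, an extra derivative adds about $1/d$ to the minimax exponent in $\mathbf d_1$. It adds only $1/(2d)$ to the exponent of DSM.

### 3.3 Arbitrary targets

Let $\bar s_t$ be the projection of $s^*_t$ onto $\mathcal B$ in $L^2(p_t)$.

**Theorem 3.4 (Agnostic bound).** *For every probability measure $\pi$ on $\Omega$ and every $\epsilon\in[0,T]$,*
$$\mathbf E\,\mathbf d_1(\pi,m_\epsilon)\le\underbrace{\sqrt{2d\epsilon}}_{\text{early stopping}}+\underbrace{C\int_\epsilon^T\|\bar s_t-s_t^*\|_{L^2(p_t)}\,dt}_{\text{expressiveness of }\mathcal B}+\underbrace{C\big(h^{k+2}+\ell^{\,(k+3)/2}\big)}_{\text{finite sample}} .$$
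*If $d=2k+6$, the last term has an additional factor $\log N$.*

By (3.2), the exponent of the finite sample term cannot be improved.

**Remark 3.5 (Why the training loss does not appear).** The bound of [1] contains $\sqrt\epsilon+\sqrt{Te_{nn}}$, where $e_{nn}$ bounds (2.1). This quantity is always at least $cN^{-1/d}$. Indeed, Lemma 4.2(b) below, applied to the target $\pi^N$, gives $\mathbf d_1(\pi^N,m_\epsilon)\le C(\sqrt\epsilon+\sqrt{Te_{nn}}+1/N)$. On the other hand $m_\epsilon\le C$, so half of its mass lies at distance at least $c\ell$ from the sample. A bound of that form therefore cannot reach (3.2).

## 4 Fitting the noise erases the signal

This section states the three ingredients of the proofs. They are proved in Section 6 and Appendix A.

### 4.1 The score error at one noise level

Define
$$\kappa=\frac{d-2k+2}{4}>0,\qquad w(t)=N^{-1/2}t^{-\kappa},\qquad \delta_t^2=\min\big\{w(\ell^2),\ w(t),\ N^{-1}t^{-1-d/2}\big\}.$$
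Note that $w(\ell^2)=\ell^{k-1}$ and $w(h^2)=h^{2k}$. For $\ell^2\le t\le h^2$, the quantity $w(t)$ is roughly how much a field in $\mathcal B$ can lower the objective by fitting sampling noise.

**Proposition 4.1.** *For every $\pi$ and every $t>0$, we have $\mathbf E\|\hat s_t-\bar s_t\|^2_{L^2(p_t)}\le C\delta_t^2$.*

### 4.2 Errors propagate in $L^1$ of time

The WUP argument applies the Cauchy–Schwarz inequality in time. The errors in Proposition 4.1 are concentrated near $t=0$, so we omit that step. Passing through $\mathcal J$ would give only the square root of (3.1).

**Lemma 4.2.** *Let $(\hat s_t)$ be any measurable family in $\mathcal B$, and let $m_t$ solve (2.2).*

*(a) For all $t$, we have $m_t\le C$ and $\|m_t-1\|_2^2\le C\int_0^T\|\hat s_r\|_2^2\,dr$.*

*(b) For every $\pi$ and $\epsilon$, we have $\mathbf d_1(m_\epsilon,p_\epsilon)\le C/N+C\int_\epsilon^T\|e_t\|_{L^2(p_t)}\,dt$.*

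*(c) For $\pi\in\mathcal M$,*
$$\|m_0-\pi\|_1\le \frac CN+C\int_0^{h^2}\|e_t\|_2^{1-1/k}\,dt+C\int_{h^2}^T(1+t^{-1/2})\|e_t\|_2\,dt .$$

### 4.3 A small signal that uses the whole derivative budget

Let $\gamma\in(0,1/4]$. Choose smooth, odd, $1$-periodic functions $\chi,\psi$, with values in $[0,1]$ on $[0,1/2]$, such that
$$\psi\chi=|\chi|,\qquad \int_0^1|\chi|\ge1-\gamma .$$
Thus $\psi$ is a smoothed square wave that equals $\pm1$ wherever $\chi\neq0$. Let $\Sigma$ be the periodic mean-zero function with $\Sigma^{(k+1)}=\psi$. Then $|\Sigma^{(j)}|\le1$ for $0\le j\le k+1$.

For $\eta\in(0,1/8]$ and a positive integer $\omega$, put $A'=(1-2\eta)A$ and
$$\pi(x)=1+A'\omega^{-k-1}\Sigma(\omega x_1). \tag{4.1}$$
Then $p_t=1+A'\omega^{-k-1}(P_{\omega^2t}\Sigma)(\omega x_1)$ and $s_t^*=(f_t^*,0,\dots,0)$. The chain rule gives, for $0\le j\le k$,
$$\partial_1^jf_t^*=\omega^{j-k}\Big[A'\big(P_{\omega^2t}\Sigma^{(j+1)}\big)(\omega x_1)+O(\omega^{-k-1})\Big],\qquad |f_t^*|\le C\omega^{-k}e^{-\omega^2t}, \tag{4.2}$$
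with constants independent of $\gamma,\eta,t$. Hence there is $\omega_0(\eta)\ge\eta^{-1/2}$ such that, for $\omega\ge\omega_0(\eta)$, we have $\frac12\le\pi\le2$ and $\pi\in\mathcal M_k((1-\eta)A)$.

For $f\in\mathcal F$ define the *deficit*
$$D(f)=\int_\Omega\Big(A|\chi(\omega x_1)|-\chi(\omega x_1)\,\partial_1^kf\Big)dx\ \in[0,2A].$$
It measures how much of the square wave is missing from $\partial_1^kf$. By (4.2),
$$D(f_t^*)\le C_\gamma(\eta+\omega^2t). \tag{4.3}$$
Let $\hat f_t$ be the first component of $\hat s_t$.

**Proposition 4.3 (Erasure).** *There are $\gamma,c_1,c_2\in(0,1/4]$, depending only on $(d,k,A)$, with the following property. If $\omega\ge\omega_0(\eta)$, $\ell^2\le t\le\omega^{-2}$ and $\omega^{-2k}\le c_1w(t)$, then the target (4.1) satisfies $\mathbf E\,D(\hat f_t)\ge c_2$.*

The reason is a comparison of costs. Abandoning the signal costs about $\omega^{-2k}$, while fitting the noise gains about $w(t)$. A function with small deficit has no room left in $\partial_1^k$ to fit the noise.

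Because $D\ge0$, errors at nearby noise levels cannot cancel this bias. We will see that early stopping produces an error of the same sign. Outside the proof of Proposition 4.3, we regard $\gamma,\chi,\psi$ as fixed.

## 5 Proofs of main results

### Theorem 3.4 and the upper bounds in Theorem 3.1

For $0\le q\le2$, integrating the power $w(t)^{q/2}$ between $\ell^2$ and $h^2$ gives
$$\int_0^{h^2}\delta_t^q\,dt\le C\big(\ell^{\,2+q(k-1)/2}+h^{2+qk}\big), \tag{5.1}$$
with an additional factor $\log N$ if $q\kappa=2$. That is exactly the case in which the two terms are equal. Since $d\ge3$, the third term in the definition of $\delta_t$ gives
$$\int_{h^2}^\infty\delta_t^2\,dt\le Ch^{2k+2},\qquad\int_{h^2}^\infty\delta_t\,dt\le Ch^{k+2},\qquad\int_{h^2}^\infty t^{-1/2}\delta_t\,dt\le Ch^{k+1}. \tag{5.2}$$

Coupling with Brownian motion shows $\mathbf d_1(\pi,p_\epsilon)\le\sqrt{2d\epsilon}$. Write $e_t=(\hat s_t-\bar s_t)+(\bar s_t-s^*_t)$ in Lemma 4.2(b). Proposition 4.1 and (5.1)–(5.2) with $q=1$ then prove Theorem 3.4.

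For $\pi\in\mathcal M$ we have $\bar s_t=s_t^*$, and the upper bound in (3.2) follows. The choice $q=2$ gives the upper bound in (3.1). Lemma 4.2(c), Jensen's inequality and $q=1-1/k$ give the upper bound in (3.3). ∎

### Theorem 3.3

**Step 1: parameters.** We will choose $M\ge2$, then $\eta\in(0,1/8]$, then $\Lambda\ge1$. Until the end of the proof, constants do not depend on these three numbers. The symbol $o(1)$ refers to $N\to\infty$ with them fixed, uniformly in $T$.

Put $\tau=\Lambda\ell^2$, and let $\omega$ be the least positive integer with $\omega^{-2k}\le c_1w(2\tau)$. Then
$$\omega^{-k}\asymp w(\tau)^{1/2}=\Lambda^{-\kappa/2}\ell^{(k-1)/2},\qquad\omega^2\tau=o(1),\qquad S:=\tau\omega^{-k}\asymp\Lambda^{1-\kappa/2}\ell^{(k+3)/2}. \tag{5.3}$$
Take $\Lambda$ large enough that $\omega\ge\omega_0(\eta)$, and let $\pi$ be the target (4.1). If $k=1$, then $\omega$ does not depend on $N$. For large $N$, Proposition 4.3 gives
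$$\mathbf E\,D(\hat f_t)\ge c_2\qquad\text{for }\tau\le t\le2\tau. \tag{5.4}$$

We use the test function $\phi(x)=(-1)^{k+1}\omega^{-1}\chi^{(k-1)}(\omega x_1)$. It satisfies
$$\|\partial_1^jP_r\phi\|_\infty\le C\omega^{j-1}e^{-\omega^2r}\qquad(0\le j\le3,\ r\ge0). \tag{5.5}$$
Integration by parts gives $\int\partial_1\phi\,v=-\omega^{-k}\int\chi(\omega x_1)\,\partial_1^kv$ for $v\in W^{k,\infty}$. In particular,
$$\int\nabla\phi\cdot e_t=\omega^{-k}\big(D(\hat f_t)-D(f_t^*)\big). \tag{5.6}$$
This step has not used the assumption $d>2k+6$, which is equivalent to $\kappa>2$.

**Step 2: the early stopping error has a sign.** Taking $v=\partial_1p_t$ and using the heat equation,
$$\int\phi\,(p_\epsilon-\pi)=\omega^{-k}\int_0^\epsilon b(t)\,dt,\qquad b(t)=A'\int_0^1\chi\,P_{\omega^2t}\psi .$$
The function $P_r\psi$ is odd and periodic, so it solves the heat equation on $(0,1/2)$ with zero boundary values. It is therefore nonnegative there, and $b(t)\ge0$ for all $t$. Moreover $b(0)\ge9A/16$ and $\omega^2\tau=o(1)$. Hence $b\ge A/2$ on $[0,2\tau]$ for large $N$.

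**Step 3: the response of the sampler.** The difference $\lambda_t=m_t-p_t$ solves
$$-\partial_t\lambda_t=\Delta\lambda_t-2\operatorname{div}(m_te_t+\lambda_ts_t^*).$$
Testing against $P_{t-\epsilon}\phi$ gives
$$\int\phi\,\lambda_\epsilon=\int(P_{T-\epsilon}\phi)\,\lambda_T+2\int_\epsilon^T\!\!\int\nabla P_{t-\epsilon}\phi\cdot(m_te_t+\lambda_ts_t^*)\,dx\,dt .$$
Let $I=\int_0^T\|e_t\|_2\,dt$. We estimate the terms on the right uniformly in $\epsilon$.

- The first term is at most $C/N$ in absolute value.
- By (4.2) and (5.5), the function $\nabla P_{t-\epsilon}\phi\cdot s_t^*$ has Lipschitz constant at most $C\omega^{1-k}e^{-\omega^2(t-\epsilon)}$. By Lemma 4.2(b), the term containing $\lambda_ts_t^*$ contributes at most $C\omega^{-k-1}(I+1/N)$.
- Since $m_t\le C$, the term containing $m_te_t$ contributes at most $C\int_{M\tau}^T\|e_t\|_2\,dt$ over the times $t\ge M\tau$.
- For $t\le M\tau$, we replace $m_t\nabla P_{t-\epsilon}\phi$ by $\nabla\phi$. By (5.5), $\|\nabla P_{t-\epsilon}\phi-\nabla\phi\|_\infty\le CM\omega^2\tau$. By Lemma 4.2(a) and (4.2), $\|m_t-1\|_2\le C(\mathcal J^{1/2}+\omega^{-k-1})$. The replacement costs at most $CI$ times the sum of these two bounds.

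With (5.6), we obtain
$$\int\phi\,\lambda_\epsilon\ge2\omega^{-k}\int_{\min(\epsilon,M\tau)}^{M\tau}\big(D(\hat f_t)-D(f_t^*)\big)\,dt-\mathcal R, \tag{5.7}$$
where the remainder does not depend on $\epsilon$:
$$\mathcal R=C\Big[\frac1N+\int_{M\tau}^T\|e_t\|_2\,dt+\big(M\omega^2\tau+\mathcal J^{1/2}+\omega^{-k-1}\big)I\Big].$$

**Step 4: the remainder is small.** Since $\kappa>2$, Proposition 4.1 gives
$$\mathbf E\int_{M\tau}^T\|e_t\|_2\,dt\le C\int_{M\tau}^\infty w(t)^{1/2}\,dt\le CM^{1-\kappa/2}S .$$
Minkowski's inequality and (5.1)–(5.3) give
$$(\mathbf EI^2)^{1/2}\le C\ell^{(k+3)/2}\le C\Lambda^{\kappa/2-1}S .$$
We also have $\omega^{-k-1}\le C\Lambda^{-\kappa/2}$ and $1/N=o(S)$. The upper bound in (3.1) gives $\mathbf E\mathcal J=o(1)$. By the Cauchy–Schwarz inequality,
$$\mathbf E\mathcal R\le CS\big(M^{1-\kappa/2}+\Lambda^{-1}+o(1)\big).$$

**Step 5: conclusion.** Add the identity of Step 2 to (5.7). A time $t\in[\tau,2\tau]$ contributes $b(t)\ge A/2$ if $t<\epsilon$, and $2D(\hat f_t)$ otherwise. Both are at least $D(\hat f_t)/4$. At all other times $b$ and $D(\hat f_t)$ are nonnegative. Hence, for every $\epsilon\in[0,T]$,
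$$\int\phi\,(m_\epsilon-\pi)\ge\frac{\omega^{-k}}4\int_\tau^{2\tau}D(\hat f_t)\,dt-2\omega^{-k}\int_0^{M\tau}D(f_t^*)\,dt-\mathcal R .$$
The right side does not depend on $\epsilon$. By (4.3), (5.4) and Step 4, its expectation is at least
$$S\Big[\frac{c_2}4-C\big(M^{1-\kappa/2}+M\eta+\Lambda^{-1}\big)-o(1)\Big].$$
Choose $M$ large, then $\eta$ small, then $\Lambda$ large, and finally $N_0$ large. The bracket then exceeds $c_2/8$.

Since $\|\nabla\phi\|_\infty\le C$ and $\|\phi\|_\infty\le C/\omega$, the two expectations in the theorem are at least $cS$ and $c\,\omega S$. By (5.3), these are of order $\ell^{(k+3)/2}$ and $\ell^{(k+1)^2/(2k)}$. ∎

### Proposition 3.2

We use Assouad's lemma [15] in the following form. Suppose that measures indexed by $\{\pm1\}^K$ are separated in some metric by at least $\alpha$ times the Hamming distance. Suppose also that the $N$-sample laws of neighbours have Kullback–Leibler (KL) divergence at most $1$. Then every estimator has worst-case risk at least $c\alpha K$.

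Let $n=\lceil1/h\rceil$, and fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with mean zero. Put $\zeta_j(x)=\zeta(nx-j)$ for $j\in\{0,\dots,n-1\}^d$, and
$$\pi_\sigma=1+a\,n^{-k-1}\sum_j\sigma_j\zeta_j .$$
For a small constant $a$, these densities lie in $\mathcal M$, and neighbours have $N$-sample divergence at most $Ca^2Nn^{-2k-2-d}\le1$. In TV we may take $\alpha=cn^{-k-1-d}$. In $\mathbf d_1$, testing against $n^{-1}\sum_j(\sigma_j-\sigma_j')\zeta_j$ gives $\alpha=cn^{-k-2-d}$. Since $K=n^d$, the first two claims follow.

The third follows from the TV bound, Pinsker's inequality and the estimate $\mathrm{KL}(\pi\|m_0)\le\mathcal J+\mathrm{KL}(p_T\|1)$ of [16], in which $\mathrm{KL}(p_T\|1)\le CN^{-2}$.

For attainment, let $t<h^2$. The class $\Pi_h\mathcal B\subset\mathcal B_k(CA)$ is convex and compact. By (2.3), it contains a field within $Ch^k$ of $s_t^*$. Inequality (6.3) below holds for this class, and the function $G$ there has only frequencies $|n|\le2/h$. By (6.2),
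$$\mathbf E\|e_t\|_2^2\le Ch^{2k}+Cw(h^2)\le Ch^{2k}.$$
Repeating the proof of the upper bounds with this estimate removes the terms in $\ell$ and the logarithms. ∎

### The lower bounds in Theorem 3.1

Proposition 3.2 gives the terms in $h$. In (3.2) and (3.3), the term in $\ell$ can be the larger one only if $d>2k+6$, and then Theorem 3.3 applies.

For (3.1), use Step 1 of the proof of Theorem 3.3. By (4.3), we can fix $\eta$ so that $D(f_t^*)\le c_2/2$ on $[\tau,2\tau]$ for large $N$. Then (5.4)–(5.6) give $\mathbf E\|e_t\|_2\ge c\,\omega^{-k}$ on that interval. Hence $\mathbf E\mathcal J\ge c\tau\omega^{-2k}\ge c\ell^{k+1}$. ∎

## 6 Analysis of the constrained minimizer

We fix $t$ and drop it from subscripts. For every $\pi$, the Fourier coefficients of the noise satisfy $\xi(0)=0$ and $\mathbf E|\xi(n)|^2\le N^{-1}e^{-|n|^2t}$. Since $d>2k-2$, it follows that
$$\mathbf E\|\xi\|^2_{\dot H^{1-k}}\le Cw(t)^2, \tag{6.1}$$
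$$\mathbf E\sum_{0<|n|\le1/r}|n|^{2-2k}|\xi(n)|^2\le Cw(r^2)^2\qquad(0<r\le1). \tag{6.2}$$

**Proof of Proposition 4.1.** Up to additive constants, the population and empirical objectives are
$$Q(s)=\int(|s|^2+2\operatorname{div}s)\,p,\qquad \hat Q(s)=\int(|s|^2+2\operatorname{div}s)\,\hat p .$$
The projection property of $\bar s$ and the inequality $\hat Q(\hat s)\le\hat Q(\bar s)$ give
$$\|\hat s-\bar s\|^2_{L^2(p)}\le Q(\hat s)-Q(\bar s)\le\int G\,\xi,\qquad G=|\bar s|^2-|\hat s|^2+2\operatorname{div}(\bar s-\hat s). \tag{6.3}$$
Here $\|G\|_{W^{k-1,\infty}}\le C$. We estimate $\int G\xi$ in three ways.

First, $\int G\xi\le C\|\xi\|_{\dot H^{1-k}}$. By (6.1), its expectation is at most $Cw(t)$.

Second, split $G=(G-\Pi_\ell G)+\Pi_\ell G$. The first part contributes at most $C\ell^{k-1}$, by (2.3) and $\|\xi\|_1\le2$. The second contributes at most $Cw(\ell^2)=C\ell^{k-1}$ in expectation, by (6.2).

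Third, integration by parts gives $\int G\xi=\int(\bar s-\hat s)\cdot[(\bar s+\hat s)\xi-2\nabla\xi]$. By the Cauchy–Schwarz inequality,
$$\|\hat s-\bar s\|^2_{L^2(p)}\le C\int\frac{\xi^2+|\nabla\xi|^2}{p}.$$
For $t\le1$, the Cauchy–Schwarz inequality applied to the Gaussian series for $\Gamma_t$ gives $|\nabla\Gamma_t|^2/\Gamma_t\le Ct^{-1}\Gamma_{2t}$. Thus $\Gamma_t^2+|\nabla\Gamma_t|^2\le Ct^{-1-d/2}\,\Gamma_t$, and pointwise
$$\mathbf E\big(\xi^2+|\nabla\xi|^2\big)\le N^{-1}\big(\Gamma_t^2+|\nabla\Gamma_t|^2\big)\star\pi\le CN^{-1}t^{-1-d/2}\,p .$$
For $t\ge1$, we have $p\ge c$ and $\mathbf E\|\xi\|_{H^1}^2\le Ce^{-t}/N$. In both cases the expectation is at most $CN^{-1}t^{-1-d/2}$. ∎

**Proof of Proposition 4.3.** The constants in this proof do not depend on $\gamma$ or $\eta$. Write $w=w(t)$, and note that $t\le1$. Since $\mathcal B=\mathcal F^d$, the components decouple, and $\hat f$ minimizes over $\mathcal F$ the functional
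$$q(f)=\int(f^2+2\partial_1f)\,\hat p=\int f^2\hat p-2\int ff^*p+2\int\partial_1f\,\xi .$$

*Step 1: a competitor that fits only noise.* Let $Y=\partial_1P_t\xi$. Then $Y(x)$ is the centred average of the independent variables $Z_i=\partial_1\Gamma_{2t}(x-z_i)$. These satisfy $|Z_i|\le Ct^{-(d+1)/2}$. Since $\pi\ge\frac12$ and $\int\partial_1\Gamma_{2t}=0$,
$$\sigma^2:=\mathbf EY(x)^2\ge\frac1{2N}\|\partial_1\Gamma_{2t}\|_2^2\ge cN^{-1}t^{-1-d/2}.$$
Because $Nt^{d/2}\ge1$,
$$\mathbf EY(x)^4\le3\sigma^4+CN^{-2}t^{-d-1}\sigma^2\le C\sigma^4 .$$
Hölder's inequality gives $\mathbf E|Y(x)|\ge c\sigma$, and hence $t^{k/2}\,\mathbf E\|Y\|_1\ge cw$.

Put $f^\circ=a\,t^{k/2}P_t(\operatorname{sign}Y)$, where the constant $a$ is small enough that $f^\circ\in\mathcal F$. Then
$$\int\partial_1f^\circ\,\xi=-a\,t^{k/2}\|Y\|_1,\qquad\|f^\circ\|_\infty\le a\,\omega^{-k}.$$
Since $\|f^*\|_\infty\le C\omega^{-k}$, we obtain $\mathbf E\,q(f^\circ)\le C\omega^{-2k}-cw$.

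*Step 2: the minimizer must also fit the noise.* From $q(\hat f)\le q(f^\circ)$,
$$2\int\partial_1\hat f\,\xi\le q(f^\circ)+2\|f^*\|_\infty\|\hat f\|_{L^2(p)} .$$
Proposition 4.1 gives $\mathbf E\|\hat f\|_{L^2(p)}\le C(\omega^{-k}+\sqrt w)$. Using $\omega^{-2k}\le c_1w$, the right side has expectation at most $(C\sqrt{c_1}-c)\,w$. We fix $c_1$ small enough that, for some $c_3>0$,
$$\mathbf E\int\partial_1\hat f\,\xi\le-c_3w. \tag{6.4}$$

*Step 3: fitting the noise forces a deficit.* Let $g(x)=A\omega^{-k}\Sigma'(\omega x_1)\in\mathcal F$ and $u=\hat f-g$. Since $g$ is deterministic and $\mathbf E\xi=0$, inequality (6.4) holds with $u$ in place of $\hat f$.

Wherever $\chi(\omega x_1)\ne0$, we have $\partial_1^kg=A\operatorname{sign}\chi(\omega x_1)$. Since $|\partial_1^k\hat f|\le A$, it follows that
$$\int|\chi(\omega x_1)|\,|\partial_1^ku|=D(\hat f).$$
Together with $|\partial_1^ku|\le2A$ and $\int_0^1(1-|\chi|)\le\gamma$, this gives $\|\partial_1^ku\|_2^2\le C(D(\hat f)+\gamma)$. Hölder's inequality for the Fourier coefficients then yields
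$$\|\partial_1u\|^2_{\dot H^{k-1}}\le C\|\partial_1^ku\|_2^{2/k}\,\|u\|_{\dot H^k}^{2-2/k}\le C\big(D(\hat f)+\gamma\big)^{1/k}.$$
By (6.1), the Cauchy–Schwarz inequality and Jensen's inequality,
$$c_3w\le\mathbf E\big[\|\partial_1u\|_{\dot H^{k-1}}\|\xi\|_{\dot H^{1-k}}\big]\le C\big(\mathbf ED(\hat f)+\gamma\big)^{1/(2k)}\,w .$$
Thus $\mathbf ED(\hat f)+\gamma\ge2c_2$ for some $c_2\in(0,1/4]$ independent of $\gamma$. Take $\gamma=c_2$. ∎

## 7 Discussion: norm constraints as regularizers

### 7.1 What limits the generalization bound

For the $C^2$ ball and $d\ge11$, the finite sample exponent $1/(2d)$ of [1] can be raised to $5/(2d)$ and no further. The duality behind the WUP theorem reaches this exponent, whereas a bound through the square root of the ESM loss stops at $3/(2d)$. This supports the suggestion in [1] that direct $\mathbf d_1$ estimates can be sharper than KL estimates.

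The remaining gap to the minimax rate belongs to the estimator. Early stopping removes the noise levels at which the signal is erased, but it blurs the same signal. Limiting the frequencies of the score at those noise levels closes the gap (Proposition 3.2).

### 7.2 Scope of the lower bound

Theorem 3.3 concerns the exact minimizer over a ball in the coordinatewise $C^k$ norm, with no regularity imposed in time. It does not cover networks of limited size or incomplete optimization. The hard target lies a fixed fraction $\eta$ inside the ball, and we do not know whether the bias persists when the radius exceeds the norm of the true score by a large factor. We also leave open whether the logarithm in the critical dimensions is necessary.

## A Technical results

**Proof of Lemma 4.2.** We may assume that $\hat s$ is smooth. Mollification preserves $\mathcal B$, and the estimates pass to the limit because the drifts are uniformly Lipschitz.

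(a) The maximum principle shows that $K=\sup_t\|m_t\|_\infty$ is finite. For $t+\sigma\le T$, Duhamel's formula reads
$$m_t=P_\sigma m_{t+\sigma}-2\int_0^\sigma P_r\operatorname{div}(m_{t+r}\hat s_{t+r})\,dr .$$
If $t+\sigma>T$, we start instead from $m_T=1$. In both cases $\|m_t\|_\infty\le\|\Gamma_\sigma\|_\infty+C\sqrt\sigma\,K$. A small constant $\sigma$ gives $K\le C$. The second claim follows by integrating
$$-\frac d{dt}\|m_t-1\|_2^2=-2\|\nabla m_t\|_2^2+4\int m_t\hat s_t\cdot\nabla m_t\le2K^2\|\hat s_t\|_2^2 .$$

(b) Following [1], let $\Phi$ solve
$$\partial_t\Phi=\mathcal L\Phi:=\Delta\Phi+2\hat s_t\cdot\nabla\Phi\quad(t>\epsilon),\qquad\Phi_\epsilon=\phi .$$
Then $\int\Phi_tm_t$ is constant in $t$, and $\frac d{dt}\int\Phi_tp_t=2\int\nabla\Phi_t\cdot e_t\,p_t$. Therefore
$$\int\phi\,(m_\epsilon-p_\epsilon)=\int\Phi_T(1-p_T)+2\int_\epsilon^T\!\!\int\nabla\Phi_t\cdot e_t\,p_t\,dx\,dt. \tag{A.1}$$
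For $\epsilon=0$ the resulting bounds are obtained by letting $\epsilon\downarrow0$.

The maximum principle gives $\|\Phi_t\|_\infty\le\|\phi\|_\infty$. With $L=2dA$, which bounds the Lipschitz constant of $2\hat s_t$,
$$(\partial_t-\mathcal L)|\nabla\Phi|^2\le2L|\nabla\Phi|^2,\qquad(\partial_t-\mathcal L)\Phi^2=-2|\nabla\Phi|^2 .$$
The first inequality gives $\|\nabla\Phi_t\|_\infty\le e^L\|\nabla\phi\|_\infty$ for $t\le\epsilon+1$. The two relations together show that $(t-r)|\nabla\Phi|^2+(L+\frac12)\Phi^2$ is a subsolution on $[r,r+1]$ for each $r\ge\epsilon$. Hence
$$\|\nabla\Phi_t\|_\infty\le C\big(1+(t-\epsilon)^{-1/2}\big)\|\phi\|_\infty. \tag{A.2}$$
If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, these two bounds give $\|\nabla\Phi_t\|_\infty\le C$ for all $t$. Now (A.1) proves (b).

(c) Take $\epsilon=0$ and $\|\phi\|_\infty\le1$ in (A.1). For $t\ge h^2$, use (A.2). For $t<h^2$, integrate by parts:
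$$\Big|\int\nabla\Phi_t\cdot e_t\,p_t\Big|\le\|\operatorname{div}(e_tp_t)\|_1\le C\|e_t\|_{H^1}\le C\|e_t\|_2^{1-1/k}.$$
The last step interpolates between $L^2$ and $H^k$, using $e_t\in\mathcal B_k(2A)$. ∎
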